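# Homogeneous invariant ellipsoids for an arbitrary disturbance matrix and their worst-case size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The invariant ellipsoid method has been adapted to generalized homogeneous controllers under two restrictions: the disturbance matrix must be compatible with the dilation, and a linear design is guaranteed to carry over only for degrees near zero. This paper removes both. For a controllable linear plant with any nonzero disturbance matrix, we give necessary and sufficient matrix inequalities for the invariance of a homogeneous ellipsoid and for the strict decrease of the homogeneous norm outside it. An explicit formula turns any linear invariant ellipsoid design into a homogeneous one whose ellipsoid is invariant and is reached in finite time, for all degrees in $[-1,0]$. A second formula covers the degrees in $[0,1/\nu]$, where $\nu$ is the controllability index. The trace grows by at most $\nu^2/2$ and $\nu^2(\nu+1)^2$, respectively, times a factor that depends on the coordinates. Over the plants for which this factor is one, the exponents are optimal even if only invariance is required: the exponent 2 for every fixed degree in $[-1,0)$, and the exponent 4 for the degree $1/\nu$.

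**Index Terms:** Homogeneity, invariant set, LMI, performance limits.

## I. Introduction

A plant driven by a persistent disturbance usually cannot be brought to rest, so a feedback is judged by the size of the set in which it holds the state. The invariant ellipsoid method takes this set to be an ellipsoid and minimizes it by means of linear matrix inequalities (LMIs) [2], [3], [4]. For a static linear feedback, one inequality with a scalar parameter characterizes invariance and also gives attractivity.

Generalized homogeneous feedbacks [5], [6] stabilize a linear plant in finite time if their degree $\mu$ is negative, and in nearly fixed time if it is positive. Sufficient LMIs for finite-time convergence of an integrator chain to an ellipsoid were found in [7].

The closest work is that of Wang, Polyakov, Zheng, Ping and Boutat [1]; all comparisons below are with its arXiv text. Its main result, Theorem 5.1, characterizes invariant homogeneous ellipsoids when $n\ge3$ and the closed loop is homogeneous jointly in the state and the disturbance. The latter is secured by an equation $G_0D=DG_{0,\omega}$ for the disturbance matrix $D$, which [1] identifies as the critical restriction of the method. Attractivity requires a further monotonicity assumption. An optimal linear design is shown to carry over when $\mu$ lies in a neighborhood of zero that depends on the design.

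The upgrade of a general linear feedback in [8] is likewise guaranteed for $\mu$ near zero, while [9] treats a special family of gains. The recent result [10, Theorem 7] admits mismatched disturbances through an implicit sufficient condition.

This paper makes three contributions.

1. Theorem 5.1 characterizes invariance for every $n$ and every $D\ne0$. It also characterizes the strict decrease of the homogeneous norm outside the ellipsoid. The first statement is a short extension of [1]. The second involves a new family of inequalities: for general $D$, the LMI of [1] permits equilibria arbitrarily far from the ellipsoid.
2. Theorem 5.2 solves these inequalities in closed form, starting from any linear design, for every $D\neq0$ and every $\mu\in[-1,1/\nu]$. Up to a coordinate factor, the trace grows by $O(\nu^2)$ for $\mu\le0$ and by $O(\nu^4)$ for $\mu\ge0$.
3. Theorem 5.3 shows that these exponents are optimal in the worst case, for each fixed $\mu\in[-1,0)$ and for $\mu=1/\nu$, respectively. The lower bounds already hold for the minimization problem of [1], on plants that satisfy its structural equation.

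The second result integrates along a dilation. This device is familiar from Rosier's homogeneous Lyapunov functions [11], and related Gramian integrals occur in Korobov's method [12]. Here it is applied to the whole disturbed inequality and combined with extremal estimates for polynomials.

Section II states the problem and Section III recalls the homogeneous controller. Section IV gives pointwise tests for invariance and attractivity. The main results are in Section V, and Section VI contains an example. Auxiliary lemmas are proved in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm; $\|x\|_P^2=x^\top Px$; $\succ$ and $\succeq$ order symmetric matrices; $v^*$ is the conjugate transpose; $\theta^N=e^{N\ln\theta}$; $\mathcal P_k$ is the space of complex polynomials of degree at most $k$; $\|\cdot\|_\infty$ is the uniform norm on the interval under consideration; integrals in $\theta$ are over $[0,1]$.

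## II. Problem statement

Consider the plant
$$\dot x=Ax+Bu+D\omega,\qquad \omega^\top(t)Q\omega(t)\le1,\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, the disturbance $\omega(t)\in\mathbb R^p$ is measurable, $Q\succ0$ and $D\ne0$. The pair $\{A,B\}$ is controllable, and $\nu$ is the least integer with $\operatorname{rank}[B,AB,\dots,A^{\nu-1}B]=n$.

For a prescribed degree $\mu\in[-1,1/\nu]$, we seek a homogeneous controller with an invariant and attractive ellipsoid $\{x:x^\top X^{-1}x\le1\}$ of small size $\operatorname{tr}X$. We also ask how much larger this ellipsoid must be than the best one under a static linear feedback.

## III. Preliminaries: homogeneous control of linear plants

### A. The dilation

We use the following facts from [5], [6]; see also [1, Theorem 3.2]. The equations
$$AG_0-G_0A+BY_0=A,\qquad G_0B=0\tag{2}$$
are solvable, and $G_0-I$ is invertible for each solution. Fix a solution and put
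$$K_0=Y_0(G_0-I)^{-1},\qquad A_0=A+BK_0,\qquad N=-G_0 .$$
Then $NA_0=A_0(N+I)$ and $NB=0$, so that
$$\theta^NA_0=\theta A_0\theta^N,\qquad \theta^NB=B.\tag{3}$$

We have $NA_0^kB=kA_0^kB$, and the columns of $A_0^kB$ with $k<\nu$ span $\mathbb R^n$. Hence $N$ is diagonalizable with eigenvalues in $\{0,\dots,\nu-1\}$, and so is
$$M=(\nu-1)I-N .$$
In particular, $\theta^N$ and $\theta^M$ are polynomials in $\theta$ of degree at most $\nu-1$.

For $\mu\in[-1,1/\nu]$ the matrix $G=I-\mu N$ is anti-Hurwitz. It generates the dilation $\mathbf d(s)=e^{sG}$.

### B. The canonical norm and the controller

Suppose that
$$X\succ0,\qquad GX+XG^\top\succ0,\tag{4}$$
and let $P=X^{-1}$. The canonical homogeneous norm $V(x)=\|x\|_{\mathbf d,P}$ is defined by $V(0)=0$ and $\|\mathbf d(-\ln V)x\|_P=1$. It is continuous, proper, and smooth away from zero [5]. With $\pi=\mathbf d(-\ln V)x$,
$$\frac{\partial V}{\partial x}=V\,\frac{\pi^\top P\,\mathbf d(-\ln V)}{\pi^\top PG\pi}.\tag{5}$$

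As in [1], the controller is
$$u=K_0x+V^{1+\mu}K\,\mathbf d(-\ln V)x,\qquad K=YX^{-1},\tag{6}$$
with $Y\in\mathbb R^{m\times n}$. For $\mu=0$ it is an arbitrary linear feedback. All arguments below concern $x\neq0$, where (6) is smooth.

## IV. Homogeneous invariant and attractive ellipsoids

The homogeneous ellipsoid is the set $\varepsilon_{\mathbf d}(P)=\{V\le1\}=\{\|x\|_P\le1\}$.

**Definition 4.1.** A set is *invariant* for (1), (6) if no solution leaves it, and *attractive* if every solution converges to it. The ellipsoid $\varepsilon_{\mathbf d}(P)$ is *strictly attractive* if $\dot V<0$ whenever $V(x)>1$ and $\|\omega\|_Q\le1$.

Strict attractivity is the property established in the proof of [1, Corollary 5.1]. It implies invariance. It also implies attractivity, since $\dot V$ is bounded away from zero on each compact shell $1<r_1\le V\le r_2$.

For $r>0$ define
$$D_r=r^{-(1+\mu)}r^{\mu N}D,\qquad R_r=D_rQ^{-1}D_r^\top,\qquad R=R_1,$$
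$$L(X,Y)=A_0X+XA_0^\top+BY+Y^\top B^\top,$$
$$\psi_r(v)=v^\top L(X,Y)v+2\sqrt{v^\top Xv}\,\sqrt{v^\top R_rv}.$$

**Lemma 4.1.** *Let (4) hold. The set $\{V\le r\}$ is invariant if and only if $\psi_r(v)\le0$ for all $v$. Moreover, $\dot V<0$ on $\{V=r\}$ for all $\|\omega\|_Q\le1$ if and only if $\psi_r(v)<0$ for all $v\ne0$.*

**Proof.** Let $V(x)=r$ and $v=P\pi$, so that $v$ ranges over the surface $v^\top Xv=1$. By (3),
$$\mathbf d(-\ln r)\dot x=r^\mu\big[(A_0+BK)\pi+D_r\omega\big].\tag{7}$$
Then (5) gives
$$\max_{\|\omega\|_Q\le1}\dot V=\frac{r^{1+\mu}\,\psi_r(v)}{v^\top(GX+XG^\top)v}.\tag{8}$$
This proves the second claim.

If $\psi_r(v)>0$ for some $v$, a constant disturbance drives the corresponding boundary point out of $\{V\le r\}$. Conversely, let $\psi_r\le0$. The right side of (8) is locally Lipschitz in the level, uniformly in $v$. Hence $\dot V\le C(V-r)$ for $r\le V\le2r$, and Gronwall's inequality gives invariance. ∎

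## V. Homogeneous control with a minimal ellipsoid

### A. Characterization by matrix inequalities

For $\beta>0$ put
$$W_r(X,Y,\beta)=L(X,Y)+\beta X+\beta^{-1}R_r .$$

**Theorem 5.1.** *Let $n\ge1$, $D\ne0$ and $\mu\in[-1,1/\nu]$, and let (4) hold. For the system (1), (6):*

1. *The set $\{V\le r\}$ is invariant if and only if $W_r(X,Y,\beta)\preceq0$ for some $\beta>0$.*
2. *The ellipsoid $\varepsilon_{\mathbf d}(X^{-1})$ is strictly attractive if and only if for each $r>1$ there is $\beta_r>0$ with $W_r(X,Y,\beta_r)\prec0$.*
3. *If the inequality of claim 2 holds for each $r\ge1$, every solution enters $\varepsilon_{\mathbf d}(X^{-1})$ in finite time and stays there.*

**Proof.** Since $R_r\ne0$, claims 1 and 2 follow from Lemmas 4.1 and A.1. Under the assumption of claim 3, $\dot V$ has a negative upper bound on the compact shell $1\le V\le V(x(0))$. ∎

For $r=1$, claim 1 is the criterion of [1, Theorem 5.1] in Schur complement form, without the assumptions on $n$ and $D$.

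Corollary 5.1 of [1] also follows. There $D_r=D\,\mathbf d_\omega(-\ln r)$ for a dilation $\mathbf d_\omega$ that is strictly monotone with respect to $\|\cdot\|_Q$. For $r>1$ this gives $R_r\preceq c_rR$ with $0<c_r<1$, and so $W_r(X,Y,c_r\beta)\prec W_1(X,Y,\beta)$.

For design it is preferable to use a single multiplier. This loses at most an absolute constant.

**Proposition 5.1.** *If $\varepsilon_{\mathbf d}(X^{-1})$ is strictly attractive for the pair $(X,Y)$, then the pair $\frac43(X,Y)$ satisfies, for some $\beta>0$,*
$$W_r(\,\cdot\,,\cdot\,,\beta)\preceq0\qquad\text{for all } r\ge1.\tag{9}$$
*Conversely, if $(X,Y)$ satisfies (4) and (9), then claim 3 of Theorem 5.1 applies to $c(X,Y)$ for every $c>1$.*

**Proof.** Let $S=-L(X,Y)$. By Theorem 5.1, $S\succeq\beta_rX+\beta_r^{-1}R_r$ for all $r\ge1$. Let $b$ be the largest number with $S\succeq bX$, so that $\beta_r\le b$. Put $\beta=3b/4$. We claim that
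$$S\succeq\beta X+b^{-1}R_r .$$

This is clear if $\beta_r\ge\beta$. Otherwise, combine the two lower bounds for $S$ with weights $t=(b-\beta)/(b-\beta_r)$ and $1-t$. The coefficient of $X$ is $\beta$, and that of $R_r$ is $b/(4\beta_r(b-\beta_r))\ge1/b$. Multiplying the claim by $4/3$ gives (9).

The converse follows from $W_r(cX,cY,\beta/c)=cW_r(X,Y,\beta)-(c-1)\beta X$. ∎

For fixed $\beta$ and rational $\mu=k/l$ with $l>0$, condition (9) is a finite LMI. Indeed, $D_r$ is a polynomial in $t=r^{-1/l}$, and (9) says that
$$F(t)=-\begin{bmatrix}L(X,Y)+\beta X&D_r\\ D_r^\top&-\beta Q\end{bmatrix}\succeq0\quad\text{on }[0,1].$$
A symmetric matrix polynomial of degree at most $2d$ has this property if and only if $F=S_0+t(1-t)S_1$, where $S_0$ and $S_1$ are sums of matrix squares of degrees at most $2d$ and $2d-2$ [13].

### B. Upgrade of a linear design to a prescribed degree

Define the coordinate factors
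$$\kappa_-=\max_{0\le\theta\le1}\|\theta^N\|,\qquad \kappa_+=\max_{0\le\theta\le1}\|\theta^M\|.$$
Both equal one if $N$ is symmetric, for example for integrator chains with the usual diagonal dilation.

**Theorem 5.2.** *Let $X\succ0$, $Y$ and $\beta>0$ satisfy the inequality of the linear method, $W_1(X,Y,\beta)\preceq0$. Define $(\bar X,\bar Y,\bar\beta)$ as follows.*

1. *For $\mu\in[-1,0]$, put $H=I+N$ and*
$$H\bar X+\bar XH^\top=\nu^2X,\qquad \bar YH^\top=\nu^2Y,\qquad\bar\beta=\beta.\tag{10}$$
2. *For $\mu\in[0,1/\nu]$, put $H=I+M$, $c=2\nu^2(\nu+1)^2$ and*
$$H\bar X+\bar XH^\top=cX,\qquad \bar Y\big(H+(\nu+1)I\big)^\top=cY,\qquad \bar\beta=\frac{\beta}{2\nu^2}.\tag{11}$$

*For every $\mu$ in the corresponding interval, $\bar X$ satisfies (4) and $W_r(\bar X,\bar Y,\bar\beta)\prec0$ for all $r\ge1$. Thus, under the controller (6) built from $(\bar X,\bar Y)$, the ellipsoid $\varepsilon_{\mathbf d}(\bar X^{-1})$ is invariant, strictly attractive and reached in finite time. Moreover,*
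$$\operatorname{tr}\bar X\le\tfrac12\kappa_-^2\nu^2\operatorname{tr}X\quad\text{in case 1},\qquad \operatorname{tr}\bar X\le\kappa_+^2\nu^2(\nu+1)^2\operatorname{tr}X\quad\text{in case 2}.$$

**Proof.** *Case 1.* Let $X_\theta=\theta^NX(\theta^N)^\top$. Since $\frac{d}{d\theta}(\theta^2X_\theta)=\theta(HX_\theta+X_\theta H^\top)$, the solution of (10) is
$$\bar X=\nu^2\!\int\theta X_\theta\,d\theta\succ0,\qquad \bar Y=\nu^2\!\int Y(\theta^N)^\top d\theta .$$
This gives the trace bound. Also $G=(1+\mu)I+|\mu|H$, so (10) implies (4).

Multiply $W_1\preceq0$ by $\theta^N$ on the left and by its transpose on the right. By (3),
$$L\big(\theta X_\theta,\;Y(\theta^N)^\top\big)+\beta X_\theta+\beta^{-1}\theta^NR(\theta^N)^\top\preceq0 .$$
Integrate, multiply by $\nu^2$, and use $\int X_\theta\,d\theta\succ\int\theta X_\theta\,d\theta$. We obtain
$$L(\bar X,\bar Y)+\beta\bar X+\beta^{-1}\bar R\prec0,\qquad \bar R=\nu^2\!\int\theta^NR(\theta^N)^\top d\theta .$$

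For each $v$, the function $v^\top\theta^NR(\theta^N)^\top v$ is a sum of squares of polynomials of degree below $\nu$. Lemma A.2(a) therefore gives $\bar R\succeq\theta^NR(\theta^N)^\top$ for all $\theta\in[0,1]$. For $r\ge1$, take $\theta=r^\mu$ and note that $r^{-(1+\mu)}\le1$. It follows that $\bar R\succeq R_r$.

*Case 2.* Now let $X_\theta=\theta^MX(\theta^M)^\top$. The solution of (11) is
$$\bar X=c\!\int\theta X_\theta\,d\theta\succ0,\qquad\bar Y=c\!\int\theta^{\nu+1}Y(\theta^M)^\top d\theta .$$
The trace bound follows, and (4) holds because $G=(1-\mu\nu)I+\mu H$.

By (3), $\theta^MA_0=\theta^{-1}A_0\theta^M$ and $\theta^MB=\theta^{\nu-1}B$. Congruence of $W_1\preceq0$ with $\theta^H$, followed by integration, yields
$$L(\bar X,\bar Y)+c\beta\!\int\theta^2X_\theta\,d\theta+\frac c\beta\int\theta^HR(\theta^H)^\top d\theta\preceq0 .$$
By Lemma A.2(b), the second term is $\succ\bar\beta\bar X$.

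For $r\ge1$ and $\theta=r^{-\mu}$ we have $D_r=r^{-(1+\mu-\mu\nu)}\theta^HD$, and the scalar factor is at most one. Lemma A.2(a), with $\nu+1$ in place of $\nu$, shows that the third term is $\succeq c\beta^{-1}(\nu+1)^{-2}R_r=\bar\beta^{-1}R_r$.

In both cases Theorem 5.1 completes the proof. ∎

The upgrade (10) also bounds the control.

**Corollary 5.1.** *In case 1, if $YX^{-1}Y^\top\preceq\bar u^2I$, then the upgraded controller satisfies*
$$\|u-K_0x\|\le\nu\sqrt{2\ln(1+2\nu^2)}\;\bar u\,V^{1+\mu}.$$
*In particular, it is globally bounded if $K_0=0$ and $\mu=-1$.*

**Proof.** For a unit vector $e$, let $q(\theta)=e^\top Y(\theta^N)^\top v$. Then $q^2\le\bar u^2v^\top X_\theta v$. By Lemma A.2(c),
$$(e^\top\bar Yv)^2=\nu^4\Big(\int q\,d\theta\Big)^2\le2\nu^2\ln(1+2\nu^2)\,\bar u^2\,v^\top\bar Xv .$$
Take $v=\bar X^{-1}\pi$. ∎

### C. Worst-case size of the minimal ellipsoid

Let $J_{\rm inv}(\mu)$ be the infimum of $\operatorname{tr}X$ over the controllers (4), (6) for which $\varepsilon_{\mathbf d}(X^{-1})$ is invariant. By Theorem 5.1, this is the value of the minimization problem of [1]. Define $J_{\rm att}(\mu)$ in the same way with strict attractivity, and let $J_{\rm lin}=J_{\rm inv}(0)$ be the linear optimum. Theorems 5.1 and 5.2 give
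$$J_{\rm lin}\le J_{\rm inv}(\mu)\le J_{\rm att}(\mu)\le J_{\rm lin}\cdot\begin{cases}\frac12\kappa_-^2\nu^2,&-1\le\mu\le0,\\ \kappa_+^2\nu^2(\nu+1)^2,&0\le\mu\le1/\nu.\end{cases}\tag{12}$$

**Theorem 5.3.** *Fix $\delta>0$.*

1. *For each $\mu\in[-1,0)$ and all sufficiently large $\nu$, there is a single-input plant with controllability index $\nu$ such that $\kappa_-=1$, $J_{\rm lin}\le3$ and $J_{\rm inv}(\mu)\ge\nu^{2-\delta}$.*
2. *For all sufficiently large $\nu$, there is a two-input plant with controllability index $\nu$ such that $\kappa_+=1$, $J_{\rm lin}\le5$ and $J_{\rm inv}(1/\nu)\ge\nu^{4-\delta}$.*

*In both plants $A$ is nilpotent, the solution of (2) is unique, and $D$ is invertible, so that $G_0D=DG_{0,\omega}$ is solvable.*

**Proof.** Fix $\epsilon\in(0,1/20)$ with $18\epsilon\le\delta$, and put $\gamma=\nu^{-2-\epsilon}$. We write $\eta$ for any quantity that is $O(\nu^{-k})$ for every $k$. We use Markov's inequality $\|q'\|_\infty\le\nu^2\|q\|_\infty$ for $q\in\mathcal P_{\nu-1}$ on $[-1,1]$. With Taylor's formula, it gives
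$$|q(z_0)-q(1)|\le(e^{\nu^{-\epsilon}}-1)\|q\|_\infty\qquad\text{for } z_0\in\mathbb C,\ |z_0-1|\le\gamma.\tag{13}$$

*Step 1: the plants.* A block is the chain
$$Ae_k=e_{k+1}\quad(0\le k\le\nu-2),\qquad Ae_{\nu-1}=0,\qquad B=e_0 ,$$
for which $N=\operatorname{diag}(0,\dots,\nu-1)$ and $K_0=0$.

For a direct sum of such blocks, (2) has no other solution. Indeed, let $E$ be the difference of two solutions $G_0$, and let $e$ be the last basis vector of a block. Since $e^\top A^jB=0$ for $j\le\nu-2$, equation (2) gives $e^\top A^jE=e^\top EA^j$ for $j\le\nu-1$. Multiplying by $B$ and using $EB=0$ and controllability, we get $e^\top E=0$. Hence all rows $e^\top A^jE$ of $E$ vanish.

We identify $v\in\mathbb C^\nu$ with a polynomial $q_v\in\mathcal P_{\nu-1}$ in one of three ways.

| Type | $q_v(z)$ | Interval $\mathcal I$ | $z_0$ | $\lambda$ | $q_{A^\top v}$ when $B^\top v=0$ |
|---|---|---|---|---|---|
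| $(-)$ | $\sum_kv_k(-iz)^k$ | $[-1,1]$ | $(1+i\gamma)^{-1}$ | $i-\gamma$ | $iq_v/z$ |
| $(+)$ | $\sum_kv_k(-iz)^{\nu-1-k}$ | $[-1,1]$ | $1-i\gamma$ | $-i-\gamma$ | $-izq_v$ |
| $(0)$ | $\sum_kv_k(-\gamma z)^{\nu-1-k}$ | $[0,1]$ | $1$ | $-\gamma$ | $-\gamma zq_v$ |

Define a matrix $Z\succ0$ by $v^*Zv=\mathcal Z(q_v)$, where
$$\mathcal Z(q)=|q(0)|^2+\int_{\mathcal I}|q'(z)|^2dz .$$
The matrix $Z$ is real; for the types $(\pm)$ this is because odd powers integrate to zero. We have
$$\|q\|_\infty^2\le2\mathcal Z(q),\qquad \mathcal Z(q(\theta\,\cdot))\le\mathcal Z(q)\quad(0\le\theta\le1).$$
The substitution $q\mapsto q(\theta\,\cdot)$ corresponds to $\theta^N$ for type $(-)$, and to $\theta^M$ for the other two types.

The first plant is a block of type $(-)$. The second is the direct sum of blocks of types $(+)$ and $(0)$. Both are written in the coordinates $Z^{-1/2}x$, so that $\kappa_-=1$ and $\kappa_+=1$, respectively. We calculate in the chain coordinates, where the criterion is $\operatorname{tr}(Z^{-1}X)$.

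*Step 2: the disturbance and the linear design.* In each block, define $\xi\in\mathbb C^\nu$ by $\xi^\top v=q_v(z_0)$. Then $\xi_k=\xi_0\lambda^{-k}$, and so $A\xi+B\lambda\xi_0=\lambda\xi$. Therefore
$$X'=\operatorname{Re}(\xi\xi^*),\qquad Y'=\operatorname{Re}(\lambda\xi_0\xi^*)$$
satisfy $L(X',Y')=-2\gamma X'$. Moreover, by (13) for the types $(\pm)$ and directly for type $(0)$,
$$\operatorname{tr}(Z^{-1}X')=\max_{q\ne0}\frac{|q(z_0)|^2}{\mathcal Z(q)}\le2+o(1).$$

By controllability there are $X''\succ0$ and $Y''$ with $L(X'',Y'')+\gamma X''+\gamma^{-1}I\preceq0$. For $t>0$ take
$$Q=I,\qquad D=(\gamma^2X'+tI)^{1/2}.$$
Then $W_1(X'+tX'',Y'+tY'',\gamma)\preceq0$. For large $\nu$ and small $t$, this gives the stated bounds on $J_{\rm lin}$. Notice that
$$v^*Rv\ge\tfrac12\gamma^2|q_v(z_0)|^2,\tag{14}$$
and that the factor $\frac12$ can be omitted for type $(0)$.

*Step 3: negative degree.* Let $X$ define an invariant homogeneous ellipsoid, and put $J=\operatorname{tr}(Z^{-1}X)$. We may assume that $J\le\nu^4$. By Theorem 5.1, $W_1(X,Y,\beta)\preceq0$ for some $\beta>0$.

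Put $\|q_v\|_*^2=v^*Xv$. We check the hypotheses of Lemma A.4 in case $(-)$.

- Condition (i) holds because $X\preceq JZ$.
- By (4), $\mathbf d(s)X\mathbf d(s)^\top\preceq X$ for $s\le0$. With $\theta=e^{|\mu|s}$ we have $\mathbf d(s)=\theta^{1/|\mu|}\theta^N$. This gives (ii) with $a=1/|\mu|$.
- Evaluate $v^*W_1v\le0$ on $\ker B^\top$. The table, (14) and $\operatorname{Re}\langle iq,q\rangle_*=0$ give (iii).

Hence $J\ge\nu^{2-15\epsilon}$, which proves claim 1.

*Step 4: degree $1/\nu$.* Take $X$, $J\le\nu^4$ and $\beta$ as in Step 3, now for the second plant. Here $\mathbf d(s)=\theta\,\theta^M$ with $\theta=e^{s/\nu}$. Each diagonal block of $X$ thus defines a norm that satisfies (i), and (ii) with $a=1$. The block of type $(+)$ satisfies (iii) as well, and Lemma A.4 gives
$$J\ge\nu^{2-15\epsilon}/b,\qquad b=\beta/\gamma.\tag{15}$$

We bound $b$ using the block of type $(0)$. Its norm satisfies $\|q\|_*\le C\nu^4\|q\|_\infty$, by (i) and Markov's inequality.

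For $1\le T\le T_1:=\nu^{2-2\epsilon}$, let $q_T$ be the Chebyshev partial sum of $e^{-Tz}$ on $[0,1]$ of degree $\nu-2$. Map $[0,1]$ onto $[-1,1]$ by $z\mapsto1-2z$, and apply Lemma A.3 in case $(+)$ with $\sigma=1/T$, $\tau=0$ and $\phi(u)=e^{-u/2}$ for $u\ge0$. We obtain
$$\|q_T-e^{-Tz}\|_\infty\le\eta,\qquad\|\partial_Tq_T+zq_T\|_\infty\le\eta .$$

The vector corresponding to $q_T$ lies in $\ker B^\top$. So $W_1\preceq0$ implies that $g(T)=\|q_T\|_*>0$ satisfies
$$2gg'\le-bg^2-b^{-1}q_T(1)^2+\eta g .$$
It follows that $g'\le-e^{-T}+\eta$ and $g'\le-bg/2+\eta$. Integrating the first inequality over $[1,2]$ gives $g(1)\ge1/5$.

The polynomial $q_{T_1}(\cdot/T_1)$ is within $\eta$ of $q_1$. By (ii) and the second inequality,
$$g(1)\le T_1g(T_1)+\eta\le T_1e^{-b(T_1-1)/2}g(1)+\eta .$$
Therefore $b\le2\ln(2T_1)/(T_1-1)\le\nu^{-2+3\epsilon}$ for large $\nu$. Now (15) gives $J\ge\nu^{4-18\epsilon}$. ∎

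These lower bounds involve no constraint on the control. The weights $Z$ are not diagonal, and we do not claim that the exponents in (12) are optimal for the narrower class of plants with symmetric $N$.

## VI. Example

Take $Q=1$ and
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad D=\begin{bmatrix}1\\-2\end{bmatrix},\quad X=\begin{bmatrix}1&-1\\-1&2\end{bmatrix},\quad K=\begin{bmatrix}-1&-2\end{bmatrix}.$$
Here $\nu=2$ and $N=\operatorname{diag}(1,0)$, and the equation $G_0D=DG_{0,\omega}$ has no solution. Direct calculation gives $W_1(X,KX,1)=0$, and (4) holds for all $\mu\in[-1,0]$. The ellipsoid is therefore invariant.

By (7), a constant admissible disturbance creates an equilibrium on $\{V=r\}$ whenever
$$\|(A+BK)^{-1}D_r\|_P^2=r^{-2(1+\mu)}\big(5r^{2\mu}-12r^\mu+8\big)\ge1 .$$
At $r=1$ this function equals 1 and has derivative $-2-4\mu$. Hence the ellipsoid is not attractive for any $\mu\in[-1,-\frac12)$. For $\mu=-1$ the inequality holds for all $r>1$, so no bounded set is attractive.

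Formula (10) gives
$$\bar X=\begin{bmatrix}1&-4/3\\-4/3&4\end{bmatrix},\qquad \bar Y=\begin{bmatrix}2&-12\end{bmatrix},\qquad\bar K=\begin{bmatrix}-3.6&-4.2\end{bmatrix}.$$
The trace rises from 3 to 5. For every $\mu\in[-1,0]$, the new ellipsoid is invariant and is reached in finite time from any initial state.

## VII. Conclusion

The homogeneous invariant ellipsoid method applies to every controllable linear plant, every nonzero disturbance matrix and every degree in $[-1,1/\nu]$. Invariance and strict attractivity have exact matrix inequality descriptions, and a solution is obtained explicitly from any linear design. Over plants with unit coordinate factor, the worst-case ratio of the optimal homogeneous trace to the optimal linear trace is $\nu^{2+o(1)}$ for each fixed degree in $[-1,0)$, and $\nu^{4+o(1)}$ for the degree $1/\nu$.

## Appendix

The first lemma is a form of Petersen's lemma [14].

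**Lemma A.1.** *Let $S=S^\top$, $X\succ0$ and $0\ne R\succeq0$. Then $v^\top Sv\ge2\sqrt{v^\top Xv}\sqrt{v^\top Rv}$ for all $v\ne0$ if and only if $S\succeq\beta X+\beta^{-1}R$ for some $\beta>0$. The same holds with both inequalities strict.*

**Proof.** Sufficiency is the inequality of arithmetic and geometric means.

For necessity, take $X=I$ by congruence. Then $v^\top Sv-2v^\top y\ge0$ whenever $v^\top Rv-\|y\|^2\ge0$, and the latter form takes a positive value. By the S-lemma [15], there is $\tau\ge0$ such that
$$v^\top Sv-2v^\top y\ge\tau(v^\top Rv-\|y\|^2)\quad\text{for all }v,y .$$
The value $\tau=0$ is impossible. Put $y=v/\tau$ and $\beta=1/\tau$. In the strict case, apply this to $S-tI$ with small $t>0$. ∎

**Lemma A.2.** *A nonzero real polynomial $q$ of degree below $\nu$ satisfies, on $[0,1]$:*

*(a) $\max q^2\le\nu^2\int q^2$;*

*(b) $\int\theta q^2\ge\frac1{2\nu^2}\int q^2$ and $\int\theta^2q^2>\frac1{2\nu^2}\int\theta q^2$;*

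*(c) $(\int q)^2\le2\ln(1+2\nu^2)\int\theta q^2$.*

**Proof.** Claim (a) is classical. Expand $q$ in the orthonormal Legendre polynomials, which are bounded by $\sqrt{2k+1}$, and use the Cauchy–Schwarz inequality with $\sum_{k<\nu}(2k+1)=\nu^2$.

For (b), normalize $\int q^2=1$. A probability density on $[0,1]$ bounded by $\nu^2$ has mean at least $t=1/(2\nu^2)$. Its second moment exceeds the square of its mean.

For (c), use $(\int q)^2\le\int(\theta+t)^{-1}\int(\theta+t)q^2$ together with (b). ∎

In the remaining lemmas, $\epsilon\in(0,1/20)$ is fixed, $\gamma=\nu^{-2-\epsilon}$, and the interval is $[-1,1]$. There are two cases:
$$(-)\quad w(z)=1/z-1,\ \ \mathcal P^0=z\mathcal P_{\nu-2};\qquad\qquad(+)\quad w(z)=1-z,\ \ \mathcal P^0=\mathcal P_{\nu-2}.$$
For a Schwartz function $\phi$ on $\mathbb R$, put
$$f_\tau(z)=\phi\big(w(z)/\sigma\big)\,e^{i\tau w(z)}.$$
In case $(-)$, this function and its multiples are set to zero for $z\le0$. The parameters range over
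$$\nu^{-2+2\epsilon}\le\sigma\le1,\qquad0\le\tau\le T(\sigma):=\nu^{1-\epsilon}\sigma^{-1/2}.\tag{16}$$
Notice that $1/\sigma\le T(\sigma)\le\nu^2$.

The estimates denoted by $\eta$ are uniform over (16) and over $\phi$ in any fixed bounded subset of the Schwartz space. Let $C_k$ denote the Chebyshev partial sum of degree $k$, so that $\|C_kf\|_\infty\le(2k+1)\|f\|_\infty$.

**Lemma A.3.** *Each of the functions $f=f_\tau,\ wf_\tau,\ w^2f_\tau$ is smooth and satisfies $\|f-C_{\nu-2}f\|_\infty\le\eta$.*

**Proof.** Multiplication by $w$ replaces $\phi(u)$ with $\sigma u\phi(u)$, so it suffices to treat $f_\tau$. Let $T=T(\sigma)$ and $F(w)=\phi(w/\sigma)e^{i\tau w}$. For $w\ge0$ and all $j,l$,
$$|F^{(j)}(w)|\le C_{j,l}\,T^j(1+w/\sigma)^{-l}.$$
Substitute $z=\cos\alpha$, so that $w=\sec\alpha-1$ or $w=1-\cos\alpha$. In both cases
$$|\partial_\alpha w|\le2\sqrt\sigma\,(1+w/\sigma)^2,\qquad|\partial_\alpha^jw|\le C_j(1+w/\sigma)^{j+1}.$$

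Each term of $\partial_\alpha^kF(w)$ is a multiple of $F^{(j)}(w)$ times $j$ derivatives of $w$. If $j_1$ of these are first derivatives, then $2j-j_1\le k$. Since $T\le T^2\sigma$, the term is at most a constant times
$$T^j\sigma^{j_1/2}\le(T\sqrt\sigma)^{2j-j_1}\le\nu^{(1-\epsilon)k}.$$
Each term also tends to zero as $w\to\infty$, so the extension by zero is smooth.

The $j$-th Fourier coefficient of $f_\tau(\cos\alpha)$ is therefore $O(\nu^{(1-\epsilon)k}j^{-k})$. The sum over $j\ge\nu-1$ is $O(\nu^{1-\epsilon k})$ for every $k\ge2$. ∎

**Lemma A.4.** *Let $a,\beta>0$, $J\le\nu^4$ and $|z_0-1|\le\gamma$. Suppose that an inner product on $\mathcal P_{\nu-1}$ satisfies:*

*(i) $\|q\|_*^2\le J\,\mathcal Z(q)$, where $\mathcal Z(q)=|q(0)|^2+\int_{-1}^1|q'|^2$;*

*(ii) $\|q(\theta\,\cdot)\|_*\le\theta^{-a}\|q\|_*$ for $0<\theta\le1$;*

*(iii) $2\operatorname{Re}\langle iwq,q\rangle_*+\beta\|q\|_*^2+\frac{\gamma^2}{2\beta}|q(z_0)|^2\le0$ for $q\in\mathcal P^0$.*

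*Then $J\ge\nu^{2-15\epsilon}\max\{1,\gamma/\beta\}$ for all $\nu\ge\nu_0(\epsilon,a)$.*

**Proof.** Condition (iii) will let us split a bump into narrower bumps, and (ii) will move each of them to $z=1$. Polynomials resolve finer scales there, so the splitting can be repeated.

Extend the norm to a Hilbert seminorm on continuous functions by $\|f\|_*=\|C_{\nu-1}f\|_*$. By (i) and Markov's inequality, $\|f\|_*\le4\nu^5\|f\|_\infty$. Thus uniform errors of size $\eta$ remain of size $\eta$ in this seminorm. In particular, if $f$ is uniformly within $\eta$ of $\mathcal P_{\nu-1}$, then (ii) gives
$$\|f(\theta\,\cdot)\|_*\le2^a\|f\|_*+\eta,\qquad\tfrac12\le\theta\le1.\tag{17}$$
Below, $\phi(0)=1$ and $\Lambda=\max\{1,\gamma/\beta\}$. The positive constants $c$ and $C$ depend only on $\epsilon$, $a$ and the bounded set containing $\phi$.

*Step 1: modulation.* Put $q_\tau=zC_{\nu-2}(f_\tau/z)$ in case $(-)$, where $1/z=1+w$. Put $q_\tau=C_{\nu-2}f_\tau$ in case $(+)$. Then $q_\tau\in\mathcal P^0$. Since $\partial_\tau f_\tau=iwf_\tau$, Lemma A.3 gives
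$$\|q_\tau-f_\tau\|_\infty\le\eta,\qquad\|\partial_\tau q_\tau-iwq_\tau\|_\infty\le\eta .$$

As $f_\tau(1)=1$, inequality (13) shows that $|q_\tau(z_0)|^2\ge1/2$ for large $\nu$. By (iii), the function $h(\tau)=\|q_\tau\|_*>0$ satisfies
$$2hh'\le-\beta h^2-\frac{\gamma^2}{4\beta}+\eta h .$$
Hence $h'\le-\gamma/2+\eta$. Since $h\le C\nu^5$, we also have $(h^2)'\le-\gamma^2/(4\beta)+\eta$. The first of these inequalities gives
$$\|f_\tau\|_*\le\|f_0\|_*+\eta,\qquad0\le\tau\le T(\sigma).\tag{18}$$
Integrating both over $[0,1/\sigma]$ and using $\gamma\le\sigma$, we get
$$\|f_0\|_*^2\ge c\,(\gamma/\sigma)^2\Lambda.\tag{19}$$

*Step 2: induction on scales.* Fix $\ell$ with $2^{-\ell}\le\epsilon$, and put
$$\sigma_j=\nu^{-2(1-\epsilon)(1-2^{-j})},\qquad0\le j\le\ell .$$
These scales satisfy (16), with $\sigma_0=1$ and $T(\sigma_j)=1/\sigma_{j+1}$. We claim that for each $j$, and each bounded set of Schwartz functions with $\phi(0)=1$,
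$$\|\phi(w/\sigma_j)\|_*^2\ge c\,\sigma_j\,\gamma^2\sigma_\ell^{-3}\Lambda\qquad\text{for large }\nu.\tag{20}$$

For $j=\ell$ this is (19). Assume it for $j+1$, and write $\sigma=\sigma_j$ and $\sigma'=\sigma_{j+1}$. Fix $\varrho\in C_c^\infty(0,1)$ with integral one. Then $\chi(u)=\int_0^1\varrho(s)e^{isu}ds$ is a Schwartz function with $\chi(0)=1$. For $y\in\mathbb R$ put
$$g_y=\int_0^1\varrho(s)e^{-isy/\sigma'}f_{s/\sigma'}\,ds=\phi\Big(\frac w\sigma\Big)\chi\Big(\frac{w-y}{\sigma'}\Big).$$
By Lemma A.3, $g_y$ is within $\eta$ of $\mathcal P_{\nu-1}$. Plancherel's theorem and (18) give
$$\int_{\mathbb R}\|g_y\|_*^2\,dy=2\pi\sigma'\int_0^1|\varrho(s)|^2\|f_{s/\sigma'}\|_*^2\,ds\le C\sigma'\big(\|f_0\|_*^2+\eta\big).\tag{21}$$

Choose $c_0\in(0,\frac12]$ such that $|\phi|\ge\frac12$ on $[0,c_0]$ for all $\phi$ in the given set. For $0\le y\le c_0\sigma$, let $\theta\in[\frac12,1]$ solve $w(\theta)=y$. Then $w(\theta z)=y+\rho w(z)$, where $\rho=1+y$ in case $(-)$ and $\rho=1-y$ in case $(+)$. Therefore
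$$g_y(\theta\,\cdot)=\phi(y/\sigma)\,\tilde\phi(w/\sigma'),\qquad\tilde\phi(u)=\frac{\phi(y/\sigma+\rho u\sigma'/\sigma)}{\phi(y/\sigma)}\,\chi(\rho u).$$

We have $\tilde\phi(0)=1$. Since $\sigma'\le\sigma$ and $\frac12\le\rho\le\frac32$, the functions $\tilde\phi$ lie in a bounded subset of the Schwartz space that does not depend on $\nu$. The induction hypothesis and (17) yield
$$\|g_y\|_*^2\ge c\,\sigma'\gamma^2\sigma_\ell^{-3}\Lambda,\qquad0\le y\le c_0\sigma .$$
Integrating over $y$ and comparing with (21) proves (20). The errors $\eta$ are absorbed because each lower bound is at least a fixed power of $\nu$.

*Step 3: conclusion.* Take $j=0$ and one fixed $\phi$. The function $\phi(w)$ is smooth and independent of $\nu$, so its Chebyshev series converges in $C^1[-1,1]$. By (i), $\|\phi(w)\|_*^2\le CJ$. Hence (20) gives
$$J\ge c\,\gamma^2\sigma_\ell^{-3}\Lambda\ge c\,\nu^{-4-2\epsilon+6(1-2\epsilon)}\Lambda=c\,\nu^{2-14\epsilon}\Lambda .$$
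This exceeds $\nu^{2-15\epsilon}\Lambda$ for large $\nu$. ∎

## References

[1] S. Wang, A. Polyakov, G. Zheng, X. Ping and D. Boutat, "Homogeneous control design using invariant ellipsoid method," arXiv:2310.16199, 2023. Journal version, with H. Duan: *IEEE Trans. Autom. Control*, pp. 6458–6465, 2024.

[2] J. Abedor, K. Nagpal and K. Poolla, "A linear matrix inequality approach to peak-to-peak gain minimization," *Int. J. Robust Nonlinear Control*, vol. 6, 1996.

[3] S. A. Nazin, B. T. Polyak and M. V. Topunov, "Rejection of bounded exogenous disturbances by the method of invariant ellipsoids," *Autom. Remote Control*, vol. 68, pp. 467–486, 2007.

[4] A. Poznyak, A. Polyakov and V. Azhmyakov, *Attractive Ellipsoids in Robust Control*. Springer, 2014.

[5] A. Polyakov, *Generalized Homogeneity in Systems and Control*. Springer, 2020.

[6] K. Zimenko, A. Polyakov, D. Efimov and W. Perruquetti, "Robust feedback stabilization of linear MIMO systems using generalized homogenization," *IEEE Trans. Autom. Control*, vol. 65, 2020.

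[7] M. Mera, A. Polyakov and W. Perruquetti, "Finite-time attractive ellipsoid method: implicit Lyapunov function approach," *Int. J. Control*, vol. 89, 2016.

[8] A. Polyakov and M. Krstic, "Homogeneous control systems on cones and nonovershooting finite-time stabilizers," arXiv:2305.08951, 2023.

[9] A. Polyakov and M. Krstic, "Finite- and fixed-time nonovershooting stabilizers and safety filters by homogeneous feedback," arXiv:2202.07717, 2022.

[10] M. Labbadi, A. Polyakov and D. Efimov, "Accelerated stabilization of switched linear MIMO systems using generalized homogeneity," arXiv:2602.08903, 2026.

[11] L. Rosier, "Homogeneous Lyapunov function for homogeneous continuous vector field," *Syst. Control Lett.*, vol. 19, 1992.

[12] V. I. Korobov, "A general approach to the solution of the bounded control synthesis problem in a controllability problem," *Mat. Sbornik*, vol. 109, 1979.

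[13] H. Dette and W. J. Studden, "Matrix measures, moment spaces and Favard's theorem for the interval $[0,1]$ and $[0,\infty)$," *Linear Algebra Appl.*, vol. 345, 2002.

[14] I. R. Petersen, "A stabilization algorithm for a class of uncertain linear systems," *Syst. Control Lett.*, vol. 8, 1987.

[15] S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.
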